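# Spectral Analysis Is Optimal Under Limited Independence

Claude

*Autonomous unpublished manuscript*

> Where does a wise man hide a leaf? In the forest. But what does he do if there is no forest? … He grows a forest to hide it in.
>
> — G. K. Chesterton, *The Sign of the Broken Sword.*

## ABSTRACT

Spectral methods find hidden classes in a random data matrix once the signal passes the Kesten–Stigum threshold. If the entries are fully independent, exhaustive search can succeed far below that threshold, and it is only conjectured that efficient algorithms cannot. We show that this gap disappears when the entries are only $t$-wise independent. Above the threshold, the truncated singular value decomposition still succeeds. At or below it, there is a $t$-wise independent distribution on which every estimator fails, whatever its running time. The result is unconditional and has the exact constant. It holds for every fixed centered block model of at least polylogarithmic degree. For dense data it allows $t=n^{c}$, and planted partitions with $n^{1/2-\delta}$ classes.

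## 1. INTRODUCTION

Azar, Fiat, Karlin, McSherry and Saia [3] gave a common explanation for the success of the singular value decomposition (SVD) in indexing, filtering and link analysis. Independent errors of constant variance in an $n\times n$ matrix have norm $O(\sqrt n)$, so structure well above that scale survives them. They singled out the independence of the entries as perhaps the main limitation of their model.

We ask what can be recovered when independence is limited. The answer is a converse to their analysis: if the SVD finds nothing, no method can be guaranteed to find anything.

The data is either an $n\times n$ object/attribute matrix of zeros and ones, or a graph on $n$ vertices. We view its positions as the edges of $K_{n,n}$ or $K_n$. It is generated from three ingredients.

1. **Hidden types.** Each vertex $u$ has an independent type $\xi_u\in\{1,\dots,q\}$ with distribution $\pi$.

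2. **A kernel $K$.** This is a real $q\times q$ matrix, symmetric in the case of a graph. It is *centered*: averaging $K(a,b)$ over either argument according to $\pi$ gives zero. By its singular values we mean those of $(\sqrt{\pi_a}K(a,b)\sqrt{\pi_b})$. The largest is denoted $\lambda$.

3. **A rounding process.** Let $p\le 1/2$ and $d=np$. Given the types, the entry $Y_e$ at $e=uv$ equals 1 with probability
$$p+\sqrt{p(1-p)/n}\;K(\xi_u,\xi_v).$$
A *$t$-wise independent rounding* is any conditional law of $Y$ given $\xi$ that has these marginals and makes every $t$ entries independent.

The standard example is the *planted partition*, where $\pi$ is uniform and $K(a,b)=\pm\lambda(q\mathbf 1_{a=b}-1)$. Put
$$\widehat A_e=\frac{Y_e-p}{\sqrt{p(1-p)}},\qquad A_e=\mathbf E(\widehat A_e\mid\xi)=\frac{K(\xi_u,\xi_v)}{\sqrt n}.$$
The largest singular value of $A$ is about $\lambda\sqrt n$. The value $\lambda=1$ is the Kesten–Stigum threshold.

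**The task of the data miner** is to compute from $Y$ a matrix $X$ whose *correlation*
$$\mathbf E\langle X,A\rangle\big/\big(\mathbf E|X|_F^2\;\mathbf E|A|_F^2\big)^{1/2}$$
stays bounded away from zero as $n\to\infty$.

### 1.1 Contributions of this Paper

**THEOREM 1.** *For every $\delta\in(0,1/2)$ there is $c>0$ with the following property. Consider either a fixed model $(\pi,K)$, or a planted partition with fixed $\lambda$ and $2\le q\le d^{1/2-\delta}$. Suppose that $\log n=o(t)$ and $t\le d^{c}$.*

1. *If $\lambda>1$, then under every $t$-wise independent rounding a truncated SVD of $\widehat A$, scaled to unit norm, has correlation bounded away from zero.*
2. *If $\lambda\le1$, then for all large $n$ there is a $t$-wise independent rounding under which all real functions $f,g$ satisfy*
$$|\mathrm{Cov}(f(\xi),g(Y))|\le d^{-c}\sqrt{\mathrm{Var}f(\xi)\,\mathrm{Var}\,g(Y)}.$$
*In particular, every $X$ has correlation at most $d^{-c}$.*

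The first part adapts a known random matrix argument. The second is our main result. It applies even to a miner who knows the rounding process and has unlimited time.

The proof plants many independent type assignments in the same data, all in the same way, so that nothing singles out the true one. From the viewpoint of any one assignment, the others must look exactly like independent noise on every $t$ entries. They do not, since they change the number of cycles, for example. We therefore construct a noise whose dependencies cancel theirs.

#### Justification of Assumptions

The norm bound behind [3] comes from the moment method, which uses only $O(\log n)$-wise independence [2]. Limited independence is thus a natural hypothesis for spectral analysis. If the kernel is not centered, row or column sums already carry information about the types. For $p=1/2$ the range of $q$ is essentially the largest possible, since the probabilities leave $[0,1]$ when $q\gg\sqrt n$.

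### 1.2 Applications

#### Clustering and community detection

Decelle, Krzakala, Moore and Zdeborová [9] predicted that the Kesten–Stigum threshold is the limit of efficient clustering. Under full independence it is not the limit of all clustering: exhaustive search recovers a planted partition once $\lambda^2$ is of order $(\log q)/q$ [5, 11]. Theorem 1 shows that this advantage over spectral methods needs more than $d^c$-wise independence. Moitra, Perry and Wein [18] moved a recovery threshold by means of a monotone adversary, which changes edge probabilities. Here the joint law of every $t$ entries is unchanged.

#### Low-degree polynomials

The main evidence for the prediction of [9] is the failure of low-degree polynomials. Hopkins and Steurer [12] proved this for testing, and Schramm and Wein [20] introduced cumulant bounds for estimation. Luo and Gao [17] applied those bounds to block models, losing factors polynomial in the degree. Sohn and Wein [21] reached the sharp threshold, and Chin, Mossel, Sohn and Wein [8] treated growing $q$. Extensions to all efficient algorithms [10] assume a low-degree conjecture, one version of which is false [7]. Hsieh et al. [13] derive unconditional consequences for particular families of tests.

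Theorem 1 implies a lower bound of this kind. If $g$ has degree at most $t/2$, the covariance and variances in part 2 are the same under every $t$-wise independent rounding, including the fully independent one. Our bound also covers every other estimator whose guarantee rests only on $t$-wise independence. Unlike [8, 21], we require at least polylogarithmic $d$.

#### How much independence is needed

Fix a model with $\lambda>1$ and let $d\ge n^{\delta}$. Theorems 7 and 8 below show that the least $t$ that guarantees recovery is $\Theta(\log n)$.

Alon and Nussboim [2] constructed $t$-wise independent graphs with unexpected subgraphs. There are also general methods for repairing a distribution that is nearly $t$-wise independent [1, 19], but they require a Fourier error exponentially small in $t$. The error that we must repair is not small.

#### Paper Layout

Section 2 fixes notation. Section 3 proves an inequality for overlapping subgraphs. Section 4 uses it to construct noise with prescribed cumulants. Section 5 applies the construction to block models.

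## 2. PRELIMINARIES

### 2.1 Cumulants

The joint cumulant of $X_1,\dots,X_r$ is
$$\kappa(X_1,\dots,X_r)=\sum_P(-1)^{|P|-1}(|P|-1)!\prod_{B\in P}\mathbf E\prod_{i\in B}X_i, \tag{1}$$
where $P$ ranges over the partitions of $\{1,\dots,r\}$. Note that $\sum_P(|P|-1)!\le r^r$. The cumulant is multilinear, and it vanishes if the variables split into two nonempty independent families.

For a random array $U=(U_e)$ and a set $\alpha$ of edges, write $U^\alpha=\prod_{e\in\alpha}U_e$ and $\kappa_\alpha(U)=\kappa(U_e:e\in\alpha)$. These cumulants add when independent arrays are added. If $\kappa_\alpha(U)=0$ whenever $1\le|\alpha|\le t$, then $\mathbf EU^\alpha=0$ for the same sets $\alpha$.

### 2.2 Summary of Notation

We regard an edge set $\alpha$ as a graph without isolated vertices. It has vertex set $V(\alpha)$, with $v(\alpha)$ vertices and $c(\alpha)$ components. Let $e_\alpha(X)$ count its edges inside a vertex set $X$, and put
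$$x(\alpha)=\max_X\,\big(e_\alpha(X)-|X|\big)\ge0,\qquad \chi(\alpha)=c(\alpha)+\sum_{u\in V(\alpha)}|\deg_\alpha u-2|.$$
If $\alpha$ is connected and has no leaf, then $x(\alpha)=|\alpha|-v(\alpha)$ and $\chi(\alpha)=1+2x(\alpha)$.

A *relabeling* is a permutation of the vertices, preserving sides in the case of $K_{n,n}$. An array $b=(b_\alpha)$ is *invariant* if relabelings leave it unchanged.

The variables $S_e$ are independent Bernoulli($p$) variables, shifted and scaled to have mean 0 and variance 1. Then $\mathbf E|S_e|^k\le p^{-(k-2)/2}$ for $k\ge2$. The interval between the two values of $S_e$ contains $[-\sqrt p,\sqrt p]$.

Logarithms are to base 2, and $|\cdot|$ denotes the operator norm of a matrix. In Sections 3 and 4 we fix $t\ge2$ and $\Gamma\ge1$, set
$$m=2\lceil 9t\log n\rceil,\quad T=mt,\quad M=(d/\Gamma^2)^{1/14},\quad \theta=2/\sqrt p,\quad \varepsilon=4(3T)^{10}/M^2,$$
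and assume that
$$\sqrt M\ge 64\,t^2(3T)^{10}. \tag{2}$$

## 3. THE OVERLAP OF SUBGRAPHS

We measure arrays by a weighted sum, in the spirit of convergence criteria for cluster expansions [14]:
$$\|b\|=\sum_\alpha|b_\alpha|\,\mu(\alpha),\qquad \mu(\alpha)=n^{-v(\alpha)/2}\,p^{-x(\alpha)/2}\,\Gamma^{c(\alpha)-2}\,M^{\chi(\alpha)}.$$
A vertex of degree two carries no factor of $M$, nor even a constant factor. This is what allows a sharp threshold.

For nonnegative arrays define
$$(a*b)_\gamma=\sum a_\alpha b_\beta\,\theta^{|\alpha\cap\beta\cap\gamma|},$$
where the sum is over pairs with $\alpha\cap\beta\ne\emptyset$ and $\alpha\triangle\beta\subseteq\gamma\subseteq\alpha\cup\beta$. This product preserves invariance.

**LEMMA 2.** *If $a$ and $b$ are nonnegative, invariant and supported on sets of at most $T$ edges, then $\|a*b\|\le\varepsilon\|a\|\|b\|$.*

PROOF. Fix $\alpha$ and $\beta_0$, and let $\beta$ be a uniformly random relabeling of $\beta_0$. Put $I=\alpha\cap\beta$. For $J\subseteq I$ put $\gamma=(\alpha\triangle\beta)\cup J$. By invariance it suffices to prove
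$$\mathbf E\Big[\mathbf 1_{I\neq\emptyset}\sum_{J\subseteq I}\theta^{|J|}\mu(\gamma)\Big]\le\varepsilon\,\mu(\alpha)\mu(\beta_0). \tag{3}$$

Let $\omega$ be the partial matching that records which vertices of $\beta_0$ land on which vertices of $\alpha$. It determines $I$, and together with $J$ it determines $\mu(\gamma)$. Write
$$D=V(\alpha)\cap V(\beta),\qquad F=D\cap V(\gamma),\qquad k=|D|,\qquad s=|F|,\qquad i_u=\deg_Iu.$$
Let $z$ count the components of $\alpha\cup\beta$ whose vertices all lie in $D\setminus F$. These are common components of $\alpha$ and $\beta$. Every edge of $\alpha\cup\beta$ at a vertex of $D\setminus F$ lies in $I\setminus J$. Since $D\ne\emptyset$, it follows that $s+z\ge1$.

We compare the factors of $\mu$ in turn.

*Vertices.* We have $v(\gamma)=v(\alpha)+v(\beta)-2k+s$. Also $\Pr(\omega)\le(n-k)^{-k}\le2n^{-k}$, because $k^2\le4T^2\le n/2$.

*Excess.* We claim that
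$$x(\gamma)+|J|\le x(\alpha)+x(\beta)+s.$$
Let $X\subseteq V(\gamma)$ attain $x(\gamma)$. Put $X_1=X\cap V(\alpha)$ and $X_2=(X\setminus V(\alpha))\cup F$, so that $|X_1|+|X_2|=|X|+s$. An edge of $\gamma$ inside $X$ is either an edge of $\alpha$ inside $X_1$ or an edge of $\beta\setminus\alpha$ inside $X_2$. The edges of $J$ are further edges of $\beta$ inside $X_2$. Hence $e_\alpha(X_1)+e_\beta(X_2)\ge e_\gamma(X)+|J|$, which proves the claim.

*Components.* A component of $\gamma$ either meets $F$, or is a component of $\alpha$ or $\beta$ that avoids $D$. Therefore
$$c(\gamma)\le c(\alpha)+c(\beta)+s-2\max(z,1).$$

*Degrees.* Vertices outside $D$ keep their degrees. A vertex $u\in D\setminus F$ has degree $i_u$ in both $\alpha$ and $\beta$, and is absent from $\gamma$. For $u\in F$,
$$|\deg_\gamma u-2|\le\deg_\gamma u\le|\deg_\alpha u-2|+|\deg_\beta u-2|+4-i_u.$$
With the bound on components, this gives
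$$\chi(\gamma)-\chi(\alpha)-\chi(\beta)\le5s-\sum_{u\in F}i_u-2\sum_{u\in D\setminus F}|i_u-2|-2z.$$

Now put
$$h=s+z+\sum_{u\in F}i_u+\sum_{u\in D\setminus F}|i_u-2|\ \ge 1.$$
We have $|J|\le h$, $\Gamma/\sqrt d=M^{-7}$ and $s+z\ge1$. The four comparisons therefore yield
$$\Pr(\omega)\,\frac{\theta^{|J|}\mu(\gamma)}{\mu(\alpha)\mu(\beta)}\le2^{1+|J|}\Big(\frac{\Gamma}{\sqrt d}\Big)^{s}M^{\chi(\gamma)-\chi(\alpha)-\chi(\beta)}\le2^{1+h}M^{-h-1}. \tag{4}$$

It remains to count the pairs $(\omega,J)$ with a given $h$. Call $u\in D$ *special* if $u\in F$ or $i_u\ne2$. Mark the special vertices, their neighbors in $I$, and two adjacent vertices in each of the $z$ components. Since $1+i\le4|i-2|$ for integers $i\ne2$, at most $4h$ vertices are marked.

The set $F$ and the restriction of $\omega$ to the marked vertices determine $\omega$. Indeed, $F$ and the degrees in $\alpha$ tell us whether a matched vertex is special. A nonspecial vertex has exactly two neighbors, as does its partner, and $\omega$ matches these neighbors. So the partners of the vertex and of one neighbor determine the partner of the other neighbor. This rule propagates along every path of nonspecial vertices that starts next to a special one. The remaining vertices of $D$ lie on cycles counted by $z$, where the two marked vertices start the propagation.

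There are thus at most $(4T^2+1)^{4h}(2T+1)^h(T+1)^h\le2^{-h}(3T)^{10h}$ pairs $(\omega,J)$. By (4) and (2), their total contribution is at most
$$2\sum_{h\ge1}(3T)^{10h}M^{-h-1}\le\varepsilon.$$
This proves (3). $\square$

We also need a version for several graphs. Given edge sets $\alpha_1,\dots,\alpha_r$, let $U$ be their union and let $\nu_f$ count those that contain the edge $f$. Call the sequence a *chain for $\alpha$* if

- each $\alpha_j$ with $j\ge2$ shares an edge with an earlier set, and
- $\alpha\subseteq U$, and $\nu_f\ge2$ for every $f\in U\setminus\alpha$.

The *surplus* of the chain is $\sum_{f\in\alpha}(\nu_f-1)+\sum_{f\in U\setminus\alpha}(\nu_f-2)$. Given an array $b$, let $C_r(\alpha)$ be the sum of $\theta^{\rm surplus}\prod_j|b_{\alpha_j}|$ over all chains for $\alpha$ of length $r$.

**COROLLARY 3.** *If $b$ is invariant and supported on sets of at most $t$ edges, then $\|C_r\|\le\varepsilon^{r-1}\|b\|^r$ for $1\le r\le m$.*

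PROOF. Given a chain, put
$$\gamma_j=(\alpha_1\cup\dots\cup\alpha_j)\cap(\alpha_{j+1}\cup\dots\cup\alpha_r\cup\alpha).$$
Then $\gamma_1=\alpha_1$ and $\gamma_r=\alpha$. For $j\ge2$ we have $\gamma_{j-1}\cap\alpha_j\neq\emptyset$ and $\gamma_{j-1}\triangle\alpha_j\subseteq\gamma_j\subseteq\gamma_{j-1}\cup\alpha_j$.

An edge $f$ lies in $\gamma_{j-1}\cap\alpha_j\cap\gamma_j$ at each of its occurrences except the first and, if $f\notin\alpha$, the last. So the sizes of these intersections add up to the surplus. Hence $C_r$ is bounded entrywise by $(\cdots(|b|*|b|)*\cdots)*|b|$, with $r$ factors. All sets involved have at most $rt\le T$ edges, and Lemma 2 applies. $\square$

## 4. NOISE WITH PRESCRIBED CUMULANTS

We now show that a small perturbation of independent noise can have any invariant cumulants of moderate norm. Adjusting cumulants by a polynomial change of variables is the idea of the classical Cornish–Fisher expansion. Related existence questions for point processes are studied in [15].

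**THEOREM 4.** *Assume (2). Let $(k_\alpha)_{1\le|\alpha|\le t}$ be invariant, with $\|k\|\le M^{3/2}$. Then there is a random array $Z$, a function of $S$, such that*
$$|Z_e-S_e|\le\frac{\sqrt p}{4t}\ \text{ for all } e,\qquad \kappa_\alpha(Z)=k_\alpha\ \text{ whenever }1\le|\alpha|\le t.$$

PROOF. We work in the finite-dimensional space of invariant arrays indexed by the sets with $1\le|\alpha|\le t$. Put $R=M^{3/2}$ and $\tau=2R\varepsilon$. By (2), $\tau\le1/(8t^2)$. For $\|b\|\le2R$ define
$$\Delta_e=\sum_{\alpha\ni e}\frac{b_\alpha}{|\alpha|}S^{\alpha\setminus e},\qquad U_e=S_e+\Delta_e.$$
Define $Z=Z(b)$ like $U$, but with each $\Delta_e$ clipped to $[-\sqrt p/(4t),\sqrt p/(4t)]$. We show that $\kappa(Z(b))$ is close to $b$, and then take a fixed point.

*Step 1: the cumulants of $U$.* Expand $\kappa_\alpha(U)$ by multilinearity. A term is given by a subset $\{e_1,\dots,e_r\}\subseteq\alpha$ and sets $\alpha_i\ni e_i$. It equals $\prod_i(b_{\alpha_i}/|\alpha_i|)$ times the joint cumulant of
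$$X_i=S^{\alpha_i\setminus e_i}\quad(1\le i\le r)\qquad\text{and}\qquad S_f\quad(f\in\alpha\setminus\{e_1,\dots,e_r\}). \tag{5}$$
In formula (1), a block that contains no $X_i$ has expectation zero. So the term with $r=0$ vanishes. For $r=1$ only the one-block partition contributes, and it gives $\mathbf 1_{\alpha_1=\alpha}$. The terms with $r=1$ therefore sum to $b_\alpha$.

Suppose that $r\ge2$ and that the cumulant of (5) is nonzero. No edge variable can occur exactly once in (5). Moreover, the sets $\alpha_i$ cannot be divided into two edge-disjoint groups, since (5) would then split into independent families. So they can be ordered to form a chain for $\alpha$.

A contributing partition is determined by a partition of the $X_i$ and by a block for each $S_f$. That block must contain an $X_i$ involving $f$, which leaves at most $\nu_f\le2^{\nu_f-1}$ choices. The product of expectations factors over the edges. An edge that occurs $j\ge2$ times in (5) contributes at most $p^{-(j-2)/2}$ in absolute value. Here $j\le\nu_f+1$ for $f\in\alpha$, and $j=\nu_f$ otherwise. Thus the cumulant of (5) is at most $r^r\theta^{\rm surplus}$ in absolute value.

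Summing over $e_i\in\alpha_i$ cancels the factors $1/|\alpha_i|$. Corollary 3 now gives
$$\|\kappa(U)-b\|\le\sum_{r=2}^t t^r\|C_r\|\le2R\sum_{r\ge2}t^r\tau^{r-1}\le4Rt^2\tau\le R/2. \tag{6}$$

*Step 2: clipping is rare.* Expand $\mathbf E\Delta_e^m$, recalling that $m$ is even. A nonzero term comes from sets $\alpha_1,\dots,\alpha_m$ that all contain $e$ and cover no edge exactly once. They form a chain for $\{e\}$. The edge $e$ adds $m-1$ to the surplus, although $S_e$ does not occur in the term. Since $\mu(\{e\})=M^3/(n\Gamma)$,
$$\mathbf E\Delta_e^m\le\theta^{1-m}C_m(\{e\})\le\frac{2R\,(\tau/\theta)^{m-1}}{\mu(\{e\})}\le n^2\Big(\frac{\tau\sqrt p}{2}\Big)^{m-1}\le1.$$
We have $\tau\le1/(4t)$, and there are at most $n^2$ edges. By Markov's inequality,
$$\Pr(Z\ne U)\le n^4\,2^{-m}\,8t/\sqrt p\le n^62^{-m}.$$

*Step 3: clipping has little effect.* Each $U_e$ and $Z_e$ has $L^m$ norm at most $p^{-1/2}+1\le n$, and $m\ge2t$. By Hölder's inequality, for $|\beta|\le t$ the moments $\mathbf EU^\beta$ and $\mathbf EZ^\beta$ are at most $n^{|\beta|}$ in absolute value, and they differ by at most $2n^{|\beta|}n^32^{-m/2}$. Formula (1) gives
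$$|\kappa_\alpha(Z)-\kappa_\alpha(U)|\le2t^{t+1}n^{t+3}2^{-m/2}\le n^{6t}2^{-m/2}.$$
There are at most $n^{2t}$ sets $\alpha$, and each has $\mu(\alpha)\le(p^{-1/2}\Gamma M^3)^t\le n^t$. Hence
$$\|\kappa(Z)-\kappa(U)\|\le n^{9t}2^{-m/2}\le1\le R/2. \tag{7}$$

*Step 4: the fixed point.* The array $\kappa(Z(b))$ is invariant and depends continuously on $b$. By (6) and (7), the map
$$b\mapsto k+b-\kappa(Z(b))$$
sends the ball $\|b\|\le2R$ into itself. Brouwer's theorem gives a fixed point, and there $\kappa(Z(b))=k$. $\square$

## 5. DATA MINING

### 5.1 The Cumulants of a Block Model

Let $\Lambda,\Gamma\ge1$. Call a centered model *$(\Lambda,\Gamma)$-bounded* if $|K(a,b)|\le\Lambda\Gamma$ for all $a,b$, and for every $\alpha$
$$\Big|\mathbf E\prod_{uv\in\alpha}K(\xi_u,\xi_v)\Big|\le\Lambda^{|\alpha|}\,\Gamma^{|\alpha|-v(\alpha)+c(\alpha)}. \tag{8}$$
The exponent of $\Gamma$ is the dimension of the cycle space of $\alpha$. Since $K$ is centered, the left side vanishes if $\alpha$ has a leaf.

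Consider a connected graph without leaves, with $x=x(\alpha)$. Cut it at all vertices of degree at least three, or at one vertex if it is a cycle. We call the resulting paths *threads*. At most $2x$ vertices have degree three or more, so there are at most $3x+1$ threads.

**LEMMA 5.** *Let $\Lambda=\max(1,\lambda)$. A centered model whose kernel entries are at most $B\ge1$ in absolute value is $(\Lambda,B^6)$-bounded. The planted partition is $(\Lambda,q)$-bounded.*

PROOF. It suffices to check (8) for connected $\alpha$ without leaves. Average over the interior types of a thread with $j$ edges. The result is at most $B$ in absolute value if $j=1$, and at most $B^2\lambda^{j-2}$ if $j\ge2$. The left side of (8) is thus at most $\Lambda^{|\alpha|}B^{2(3x+1)}$, which proves the first claim.

For the second, let $\zeta$ be a primitive $q$-th root of unity, so that $q\mathbf 1_{a=b}-1=\sum_{j=1}^{q-1}\zeta^{j(a-b)}$. The left side of (8) is then $\lambda^{|\alpha|}$ times the number of nowhere-zero $\mathbb Z_q$-flows on $\alpha$. There are at most $q^{x+1}$ such flows. $\square$

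**LEMMA 6.** *Suppose the model is $(\Lambda,\Gamma)$-bounded and (2) holds. Then the array $(\kappa_\alpha(A))_{1\le|\alpha|\le t}$ is invariant and has norm at most $4t^4\Lambda^tM$.*

PROOF. Invariance is clear. The cumulant vanishes unless $\alpha$ is connected and has no leaf. Take such an $\alpha$, with $v$ vertices and $v+x$ edges.

A partition in (1) that splits a thread has a block with a leaf, and contributes nothing. In any partition, the cycle spaces of the blocks are independent subspaces of the cycle space of $\alpha$, so their dimensions add up to at most $x+1$. Hence
$$|\kappa_\alpha(A)|\le n^{-(v+x)/2}\,t^{3x+1}\Lambda^t\,\Gamma^{x+1}.$$

Next we count these graphs. A spanning tree omits $x+1$ edges, so it has at most $2x+2$ leaves. List its vertices in depth-first order, starting from a leaf. At most $2x$ consecutive pairs fail to be tree edges. So $\alpha$ differs from the path through the list in at most $5x+1$ pairs. There are at most $t^{2(5x+1)}$ such patterns, and each has at most $2n^v$ embeddings.

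Finally, $\mu(\alpha)=n^{-v/2}p^{-x/2}\Gamma^{-1}M^{1+2x}$. Multiplying these quantities and summing over $v\le t$ and $x\ge0$ bounds the norm by
$$2t^4\Lambda^tM\sum_{x\ge0}\Big(\frac{t^{13}\,\Gamma M^2}{\sqrt d}\Big)^x.$$
The ratio of this series is $t^{13}/M^5\le1/2$. $\square$

### 5.2 At and Below the Threshold

**THEOREM 7.** *There is an absolute constant $C$ such that the following holds. Let the model be $(\Lambda,\Gamma)$-bounded, let $t,L\ge2$ be integers, and suppose that*
$$d\ge\Gamma^2\,(L\,t\,\Lambda^t\log n)^C.$$
*Then there is a $t$-wise independent rounding under which all real functions $f,g$ satisfy*
$$|\mathrm{Cov}(f(\xi),g(Y))|\le L^{-1/2}\sqrt{\mathrm{Var}f(\xi)\,\mathrm{Var}\,g(Y)}.$$

PROOF. For large $C$, the hypothesis implies (2) together with
$$8Lt^4\Lambda^t\le\sqrt M,\qquad 4tL\Lambda\Gamma\le\sqrt d.$$
Put $\rho=1-1/(2t)$, so that $\rho^{-t}\le2$, and let
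$$k_\alpha=-(L-1)\,\rho^{-|\alpha|}\,\kappa_\alpha(A).$$
By Lemma 6, $\|k\|\le M^{3/2}$. Let $Z$ be the array given by Theorem 4.

Draw type assignments $\xi^1,\dots,\xi^L$ independently of each other and of $S$. Let $A^1,\dots,A^L$ be the corresponding matrices, and put
$$Q_e=\rho Z_e+A^1_e+\dots+A^L_e.$$
Then $Q_e=\rho S_e+(1-\rho)y_e$, where
$$|y_e|\le2t\Big(\frac{\sqrt p}{4t}+\frac{L\Lambda\Gamma}{\sqrt n}\Big)\le\sqrt p.$$
So $Q_e$ lies between the two possible values of $\widehat A_e$. Given everything drawn so far, choose the entries $Y_e$ independently, so that $\widehat A_e$ has mean $Q_e$. The true assignment is $\xi=\xi^1$.

We first check that this is a $t$-wise independent rounding. The array $N=\rho Z+A^2+\dots+A^L$ is independent of $\xi^1$. For $1\le|\alpha|\le t$,
$$\kappa_\alpha(N)=\rho^{|\alpha|}k_\alpha+(L-1)\kappa_\alpha(A)=0,$$
and therefore $\mathbf EN^\alpha=0$. It follows that
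$$\mathbf E\big(\widehat A^\alpha\mid\xi^1\big)=\mathbf E\Big(\prod_{e\in\alpha}(A_e^1+N_e)\Bigm|\xi^1\Big)=\prod_{e\in\alpha}A^1_e\qquad(|\alpha|\le t).$$
The joint law of two-valued variables is determined by their multilinear moments. So given $\xi^1$, every $t$ entries are independent and have the required marginals.

Now let $f(\xi)$ and $g(Y)$ have mean zero. The construction is symmetric in the $L$ assignments, so
$$\mathbf E\,f(\xi^1)g(Y)=\mathbf E\Big[g(Y)\cdot\frac1L\sum_{\ell=1}^Lf(\xi^\ell)\Big].$$
The average on the right has variance $\mathrm{Var}f(\xi)/L$. The Cauchy–Schwarz inequality completes the proof. $\square$

### 5.3 Above the Threshold

The transition at $\lambda=1$ is that of Baik, Ben Arous and Péché [4]. We check that the resolvent argument for it [6] needs only limited independence. An object/attribute matrix $X$ is replaced here by $\begin{pmatrix}0&X\\X^T&0\end{pmatrix}$, so that all matrices are symmetric.

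**THEOREM 8.** *For every $a\in(0,1)$ there are $z>2$ and $C_a,c_a>0$ such that the following holds. Suppose that all type probabilities lie in $[a/q,1/(aq)]$, that $\lambda\le1/a$, and that at least $aq$ singular values of $K$ are at least $1+a$. Suppose also that $q^2+\log n=o(d)$ and $t\ge C_a\log n$.*

*Discard the singular values of $\widehat A$ below $z\sqrt n$, and scale the result, if nonzero, to unit Frobenius norm. Under every $t$-wise independent rounding, this matrix has correlation at least $c_a-o(1)$.*

PROOF. With probability $1-o(1)$, all type classes have $1+o(1)$ times their expected size. Condition on such types. Let the columns of $\Phi$ be the normalized indicator vectors of the classes, keeping row classes and column classes separate.

Put $H=\widehat A/\sqrt n$ and $W=(\widehat A-A)/\sqrt n$. Up to a diagonal matrix of norm $o(1)$, we have $H=W+\Phi\bar K\Phi^T$. Here $\bar K$ is symmetric, $|\bar K|=O(1)$, and at least $aq$ of its eigenvalues have absolute value at least $1+a-o(1)$.

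Let $s_j$ be the moments of the semicircle law on $[-2,2]$, and let
$$g(y)=\sum_{j\ge0}s_jy^{-j-1}=\tfrac12\big(y-\sqrt{y^2-4}\big).$$
Since $g(2)=1$, we can choose $2<z_0<z<z_1$ with $(1+a)g(z_1)>1$.

By Lemma 9 in the Appendix, $|W|\le z_0$ with probability $1-o(1)$. On this event we expand $G=\Phi^T(z_1-W)^{-1}\Phi$ in a geometrically convergent series. The same lemma then gives $|G-g(z_1)I|_F^2=o(q)$ in probability. Consequently
$$|G^{1/2}\bar KG^{1/2}-g(z_1)\bar K|_F^2=o(q).$$

By the law of inertia, $W+\Phi\bar K\Phi^T$ has as many eigenvalues above $z_1$ as $G^{1/2}\bar KG^{1/2}$ has above 1. Apply the Hoffman–Wielandt inequality, and argue in the same way for $-H$. With probability $1-o(1)$, at least $aq/2$ eigenvalues of $H$ exceed $z$ in absolute value.

Let $H_z=\sum h_iy_iy_i^T$ be the part of the eigendecomposition of $H$ with $|h_i|\ge z$. Then $|H_z|_F\ge z\sqrt{aq/2}$, and
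$$\langle H_z,A/\sqrt n\rangle=\sum h_i(h_i-y_i^TWy_i)\ge(1-z_0/z)\,|H_z|_F^2.$$
So the normalized estimate has inner product $\Omega(\sqrt{qn})$ with $A$, with probability $1-o(1)$. Since $\mathbf E|A|_F^2\le2nq\lambda^2$, the exceptional event contributes $o(\sqrt{qn})$ to the expectation. The theorem follows. $\square$

### 5.4 The Threshold

PROOF OF THEOREM 1. For part 1, both kinds of model satisfy the hypotheses of Theorem 8 with a small enough constant $a$.

For part 2, Lemma 5 shows that the model is $(1,\Gamma)$-bounded, with $\Gamma^2\le d^{1-2\delta}$ for large $n$. Take $c=\delta/(3C)$ and $L=\lceil d^{2c}\rceil$. For large $n$,
$$(Lt\log n)^C\le(2d^{4c})^C\le d^{2\delta},$$
so Theorem 7 applies. Finally, $\mathbf EA_e=0$. Summing the covariance bound over the entries and using Cauchy–Schwarz bounds the correlation of any $X$. $\square$

#### Remarks

1. Our rounding is a worst case. The theorem says what can be guaranteed from limited independence. It does not prove computational hardness for fully independent data.
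2. The exponent $c$ is small, and we have not tried to optimize it. We do not know the largest $t$ for which Theorem 1 holds.
3. Two further questions remain open: the case of bounded $d$, and the best correlation attainable when $\lambda>1$.

## 7. APPENDIX

**LEMMA 9.** *In the setting of the proof of Theorem 8, fix $z_0>2$ and take $C_a$ large enough. Then*

- *$|W|\le z_0$ with probability $1-o(1)$;*
- *$\mathbf E|\Phi^TW^j\Phi-s_jI|_F^2=o(q)$ for every fixed $j$.*

PROOF. The entries of $K$ are $O(q)=o(\sqrt d)$. So each $W_e$ is centered, has variance $(1+o(1))/n$, and is at most $\sqrt{2/d}$ in absolute value. Every expectation below involves a polynomial of degree at most $t$, so we may compute it as if the entries were independent.

We use the following consequence of [16, Theorem 4.8]. Let $W$ be a symmetric $N\times N$ matrix with independent centered entries on and above the diagonal. If the entries are bounded by $w_*$ and the variances in each row sum to at most $w^2$, then
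$$(\mathbf E\,\mathrm{tr}\,W^{2k})^{1/2k}\le N^{1/k}\big(2w+O(\sqrt k\,w_*)\big).$$
Take $k=\lfloor\frac12C_a\log n\rfloor$. Since $\log n=o(d)$, the right side is at most $2\cdot2^{2/C_a}+o(1)$. Markov's inequality gives the first claim.

For the second, let $\varphi,\psi$ be columns of $\Phi$. Each has $O(n/q)$ nonzero entries, of size $O(\sqrt{q/n})$. Expand $\varphi^TW^j\psi$ as a sum over walks. Only walks that use each of their edges at least twice contribute to the mean. Those with $k$ distinct edges and $v\le k+1$ vertices contribute
$$O\big(n^{v-1-k}\,d^{-(j-2k)/2}\big).$$
This is $O(d^{-1/2})$ unless the walk traverses each edge of a tree exactly twice. Such walks are closed, and together they contribute $(s_j+o(1))\mathbf 1_{\varphi=\psi}$.

Only pairs of walks that share an edge, and together use no edge just once, contribute to the variance. Their union is connected, so with $k$ edges it has at most $k+1$ vertices. The variance is therefore $O\big((q/n)^2\cdot(n/q)\big)=O(q/n)$.

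Summing over the $O(q^2)$ pairs of columns gives $o(q)+O(q^2/d)+O(q^3/n)=o(q)$. $\square$
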